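# How Often Is the Penalty Threshold Exact? An Answer for Rapidly Oscillating Gaussian Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infimum of the exact penalty parameters of a problem need not be exact. Burachik and Kaya showed that it is exact precisely when the dual function is differentiable there. We ask how often this happens. We fix a compact domain, $m$ regular equality constraints in $n>m$ variables, and a norm for the penalty term. The objective is a smooth stationary Gaussian field with decaying correlations and a standard normal gradient, whose correlation length tends to zero. We prove that the probability of exactness tends to an explicit number in $(0,1)$, which does not depend on the covariance. If the constraint gradients have a constant Gram matrix on the feasible set, as linear constraints do, this number exceeds $1/2$ for every $m$ and every norm. The reason is the functional Blaschke–Santaló inequality. For a single constraint the limit is at most $\Theta_1\approx0.6265$. Equality holds exactly when the constraint gradient has constant length almost everywhere on the feasible set, and rescaling the constraint can make the limit arbitrarily small.

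**Key words:** Penalty function method, least exact penalty parameter, duality, nonconvex optimization, Gaussian random field, Blaschke–Santaló inequality.

**Mathematical Subject Classification:** 90C26; 49M30; 60G60; 60G70; 52A40.

## 1 Introduction

A sequential penalty method minimizes $f_0+d\,f^+$ for increasing values of $d$, where $f_0$ is the objective and $f^+$ measures the constraint violation. Above a threshold $\overline d_{\min}$, the minimizers are the solutions of the constrained problem. Since large parameters make the subproblems hard to solve accurately, one may wish to approach the threshold from below.

Burachik and Kaya [8] determined when this works. The minimizers accumulate only at solutions if and only if $\overline d_{\min}$ is itself exact, and if and only if the dual function is differentiable at $\overline d_{\min}$. They gave a one-dimensional example in which the condition fails, and two test problems in which it appears numerically to hold. This raises the question of which outcome one should expect from a problem with many local minima.

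The later work that we know does not address this question. The equivalence was extended to sharp Lagrangians in [6], and step sizes which give primal convergence without differentiability were found in [7]. The threshold for *local* exactness has long been known to be the dual norm $\|\lambda\|_*$ of the Lagrange multiplier [11]. The localization results in [10] pass from local exactness to the existence of a finite global threshold. In [9] the threshold is computed in closed form for a convex control problem.

Our first aim is to answer the question for a Gaussian objective with a short correlation length, under assumptions (A1)–(A3) below. In the limit, $\overline d_{\min}$ is the larger of two independent random variables. One is $\|\lambda\|_*$, and the other is the parameter needed to eliminate all competing local minima. The threshold is exact when the first is the larger. We find both distributions explicitly.

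Our second aim is to compare them. When the constraint gradients have a constant Gram matrix, the two distribution functions are given by the integrals of $e^{-\phi}$ and $e^{-\phi^*}$, for a convex function $\phi$ and its conjugate. The Blaschke–Santaló inequality then shows that the threshold is exact more often than not. In the same setting, $\kappa\|\lambda\|_*$ is a *globally* exact parameter with limiting probability at least $\frac2\pi\arctan\kappa$, for each $\kappa\ge1$. For one constraint, we also find the scaling that makes exactness most likely.

The probabilistic picture that we use is classical. Extreme local minima of smooth Gaussian fields form an approximately Poisson process [5, 17], and extremes over growing manifolds are studied in [18]. Envelopes of parabolas centred at such extremes appear in the theory of Burgers turbulence [13, 16]. We need a version for a tube around the feasible set that is as thin as the minima themselves, so we prove it. The geometric inequalities are taken from [2, 4, 14]. To our knowledge, the probability of exactness and its relation to these inequalities are new.

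Section 2 describes the model and the results that we quote. Section 3 computes the limiting probability, and Section 4 bounds it. Section 5 contains examples, and Section 6 concludes.

## 2 Preliminaries

Consider the problem

$$(P)\qquad \text{minimize } f_0(x)\ \text{ over } x\in X \text{ subject to } f^+(x)=0,$$

where $X\subset\mathbb R^n$ is compact, $f_0$ and $f^+$ are continuous, and $f^+\ge0$. Denote its feasible set, solution set and optimal value by $X_0$, $S(P)$ and $\overline M$. Let

$$H(d):=\min_{x\in X}\,[f_0(x)+d\,f^+(x)],\qquad \overline d_{\min}:=\inf\{d: H(d)=\overline M\},$$

and let $X(d)$ be the set of minimizers in $H(d)$. We call $d$ an *exact penalty parameter* (EPP) if $X(d)=S(P)$.

**Theorem 1** ([8, Theorems 3 and 4]) *Let $\overline d_{\min}$ be finite. Every $d>\overline d_{\min}$ is an EPP, no $d<\overline d_{\min}$ is, and the following are equivalent.*

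*(a) $H$ is differentiable at $\overline d_{\min}$.*

*(b) $\overline d_{\min}$ is an EPP.*

*(c) Whenever $d_k\uparrow\overline d_{\min}$ and $x_k\in X(d_k)$, all accumulation points of $\{x_k\}$ lie in $S(P)$.*

Fix $1\le m<n$ and put $q:=n-m$. Let $\|\cdot\|$ be any norm on $\mathbb R^m$, with dual norm $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed Euclidean ball of radius $R$ about $0$, $\mathcal H^q$ for Hausdorff measure, and $\gamma$ for the standard Gaussian measure on $\mathbb R^m$. The following assumptions hold throughout.

**(A1)** There is a $C^2$ map $h:\mathbb R^n\to\mathbb R^m$ such that $f^+\ge\|h\|$ on $X$ and the Jacobian $h'$ has rank $m$ on $X_0$.

**(A2)** There is an open set $U\subset X$ on which $f^+=\|h\|$, and $\mathcal H^q(X_0\setminus U)=0<\mathcal H^q(X_0)$.

**(A3)** $f_0(x)=\varepsilon\,\xi(x/\varepsilon)$, where $\xi$ is a centred stationary Gaussian field with $C^3$ paths. Its covariance $r$ satisfies $r(0)=1$, $\nabla^2r(0)=-I$, and $\partial^\alpha r(z)\log|z|\to0$ as $|z|\to\infty$, for $|\alpha|\le3$.

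Assumptions (A1)–(A2) allow additional inequality constraints that are inactive at almost every feasible point. Under (A3), $\nabla f_0(x)$ is standard normal for every $\varepsilon$. An example is $r(z)=e^{-|z|^2/2}$, but isotropy is not required. Unless stated otherwise, limits are taken as $\varepsilon\downarrow0$ with all other data fixed.

Let $G:=h'h'^{\,T}$ be the Gram matrix of the constraint gradients, and let $O$ be the open set where it is nonsingular. Shrinking $U$, we assume $U\subset O$. By the coarea formula, for $\chi\in C_c(O)$ and $\psi\in L^1(\mathbb R^m)$,

$$\lim_{t\downarrow0}\,t^{-m}\int\chi(x)\,\psi\big(h(x)/t\big)\,dx=\int\psi\,dy\int_{h^{-1}(0)}\frac{\chi\,d\mathcal H^q}{\sqrt{\det G}}.\tag{1}$$

We also use the weighted Kac–Rice formula ([3, Theorem 6.4], [1, Theorem 2.2 and Section 7]). Let $Y$ be a $C^1$ Gaussian field, depending linearly on $\xi$, from an open subset of $\mathbb R^N$ to $\mathbb R^N$. Suppose that each $Y(z)$ has a nondegenerate density $p_z$. Then

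$$\mathbb E\sum_{z:\,Y(z)=0}W(z,\xi)=\int\mathbb E\big[\,|\det Y'(z)|\,W(z,\xi)\ \big|\ Y(z)=0\big]\,p_z(0)\,dz.\tag{2}$$

Both sides define measures in $(z,\xi)$, so (2) extends from bounded continuous weights $W$ to nonnegative Borel ones.

Finally, put $F_1(s):=\gamma_1([-s,s])$, where $\gamma_1$ is the standard Gaussian measure on $\mathbb R$.

**Theorem 2** *(a)* ([2, 4]) *If $\phi:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is even and convex and $0<\int e^{-\phi}<\infty$, then $\int e^{-\phi}\int e^{-\phi^*}\le(2\pi)^m$. Equality requires $e^{-\phi}$ to be a Gaussian function.*

*(b)* ([14]) *If $K$ is closed, convex and symmetric and $\gamma(K)=F_1(s)$, then $\gamma(\kappa K)\ge F_1(\kappa s)$ for all $\kappa\ge1$.*

## 3 The Probability of Exactness

Let $\nu$ be the restriction of $\mathcal H^q$ to $X_0$, normalized to have mass one. For $p\in X_0$ define the symmetric convex body

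$$K_p:=G(p)^{1/2}\{\mu:\|\mu\|_*\le1\}.$$

For $d>0$ set

$$F(d):=\int\gamma(dK_p)\,\nu(dp),\qquad Z(d):=\iint\exp\Big(\tfrac12\operatorname{dist}(g,dK_p)^2\Big)\,\gamma(dg)\,\nu(dp),\tag{3}$$

where the distance is Euclidean. All the $K_p$ contain a common ball, so $Z$ is finite. It is continuous and decreases from $+\infty$ to $1$. Thus $F$ and $1/Z$ are continuous distribution functions on $(0,\infty)$.

**Theorem 3** *Assume (A1)–(A3). With probability tending to one, (P) has a unique solution, this solution lies in $U$ and has a unique Lagrange multiplier $\lambda$ for the constraint $h=0$, and*

$$\overline d_{\min}\ \text{is an EPP}\iff\overline d_{\min}=\|\lambda\|_*.$$

*Let $\tau$ and $\sigma$ be independent, with distribution functions $F$ and $1/Z$. Then $(\|\lambda\|_*,\overline d_{\min})$ converges in law to $(\tau,\max\{\tau,\sigma\})$, and*

$$\lim_{\varepsilon\downarrow0}\mathbb P(\overline d_{\min}\text{ is an EPP})=\Theta:=\mathbb P(\tau>\sigma)=\int_0^\infty\frac{F(\mathrm ds)}{Z(s)}\in(0,1).\tag{4}$$

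The proof requires a rescaling and two lemmas. Let $u$ be the large root of

$$\mathcal H^q(X_0)\,(2\pi)^{-(q+1)/2}\,\varepsilon^{-q}u^{q-1}e^{-u^2/2}=1,\tag{5}$$

so that $u^2\sim2q\log(1/\varepsilon)$. Put

$$t:=\varepsilon/u,\qquad D(x):=u\big(\xi(x/\varepsilon)+u\big),\qquad \ell(x,d):=D(x)+d\,f^+(x)/t.$$

Since $f_0+df^+=t\,\ell-\varepsilon u$, the set of minimizers of $\ell(\cdot,d)$ over $X$ is $X(d)$. The Gaussian tail bound and (5) give, for fixed $T$ and small $\varepsilon$,

$$\mathbb P(D(x)\le a)\le C\,t^qe^a\qquad(a\le T).\tag{6}$$

Call $x\in U$ a *well* if

$$\nabla f_0(x)=0\quad\text{and}\quad\|\xi(x/\varepsilon+\cdot)+u\,r\|_{C^2(B_1)}<\sqrt u.$$

Its *label* is $(x,\,h(x)/t,\,D(x))$, a point of $\mathcal S:=U\times\mathbb R^m\times\mathbb R$.

Choose $c\in(0,1)$ with $-\nabla^2r\succeq I/2$ on $B_c$. For small $\varepsilon$, the function $f_0$ is strictly convex within distance $c\varepsilon$ of a well. Hence distinct wells are at least $c\varepsilon$ apart. Moreover, the Hessian of $w\mapsto D(x+tw)$ is $u^{-1}\nabla^2\xi(x/\varepsilon+w/u)$. So for each fixed $R$, uniformly over the wells,

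$$D(x+tw)-D(x)\to|w|^2/2\quad\text{in }C^2(B_R).\tag{7}$$

**Lemma 1** *Let $\delta,\eta>0$ and $T\in\mathbb R$. There are a compact set $Q\subset\mathcal S$ and a number $R$ such that, for small $\varepsilon$, the following holds with probability at least $1-\eta$:*

$$\text{each }x\in X\text{ with }\ell(x,\delta)\le T\text{ is within distance }Rt\text{ of a well with label in }Q.\tag{8}$$

*Proof.* The $C^2$ norm of $\xi$ on a unit cube has a Gaussian tail, by Fernique's theorem. A union bound gives $C_0$ such that, with probability tending to one, $|\xi(x/\varepsilon)|$ and $|\nabla^2\xi(x/\varepsilon)|$ are at most $C_0u$ for all $x\in X+B_1$. We work on this event. On it, $D\ge-C_0u^2$ and $|\nabla^2D|\le C_0/t^2$.

Given $\eta'>0$, assumption (A2) provides an open set $U_1$ with compact closure in $U$, an open set $U_2\supset X_0\setminus U_1$, and $\chi\in C_c(O)$ such that

$$\chi\ge1_{U_2},\qquad\int_{h^{-1}(0)}\chi\,(\det G)^{-1/2}\,d\mathcal H^q<\eta'.$$

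Suppose that $x\in X$ and $\ell(x,\delta)\le T$. Then $f^+(x)=O(tu^2)\to0$, so $x+B_t\subset U_1\cup U_2$ for small $\varepsilon$. By Taylor's formula and (A1), the half of this ball on which $\langle\nabla D(x),x'-x\rangle\le0$ lies in

$$\mathcal W:=\{x'\in U_1\cup U_2: D(x')+\delta\|h(x')\|/t\le T'\}.$$

Here $T'$ is a constant that does not depend on $\eta'$ or $\varepsilon$.

The field $\zeta_{x'}:=\xi(x'/\varepsilon+\cdot)-\xi(x'/\varepsilon)\,r$ is independent of $D(x')$, and its law does not depend on $x'$ or $\varepsilon$. Call $x'\in\mathcal W$ *good* if

$$x'\in U_1,\qquad D(x')\ge-N,\qquad\|\zeta_{x'}\|_{C^2(B_2)}\le N.$$

Put $\psi(y):=e^{T'-\delta\|y\|}$ and $\pi_N:=\mathbb P(\|\zeta_{x'}\|_{C^2(B_2)}>N)$. By (6), the expected volume of the points of $\mathcal W$ that are not good is at most

$$Ct^q\Big[\int_{U_2}\psi(h/t)\,dx'+\int_{U_1}\big(\min\{e^{-N},\psi(h/t)\}+\pi_N\,\psi(h/t)\big)\,dx'\Big].$$

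By (1), this is at most an arbitrarily small multiple of $t^n$ for small $\varepsilon$, if we take $\eta'$ small and then $N$ large. Markov's inequality now shows that, with probability at least $1-\eta$, each of the half-balls above contains a good point.

Let $x'$ be good. Then $\xi(x'/\varepsilon)=-u+O(1/u)$, and hence

$$\|\xi(x'/\varepsilon+\cdot)+ur\|_{C^2(B_2)}=O(1).\tag{9}$$

The function $w\mapsto D(x'+tw)$ has gradient $\nabla\zeta_{x'}(0)$ at $0$, of length at most $N$. By (9), its Hessian is at least $\frac34I$ on $B_{3N}$ for small $\varepsilon$. So it has a minimizer $w$ in the interior of $B_{3N}$, with value at least $-N-3N^2$.

Moving the centre in (9) by $w/u$ changes $ur$ by $O(1)$ in $C^2$. Therefore $x'+tw$ is a well. Its label lies in a compact set that does not depend on $\varepsilon$, and we may take $R=3N+1$. $\square$

**Lemma 2** *The point process $\Pi_\varepsilon$ of labels converges in law, for the vague topology on $\mathcal S$, to a Poisson process $\Pi$ with intensity*

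$$\Lambda(dp,dy,dE)=(2\pi)^{-m/2}(\det G(p))^{-1/2}\,\nu(dp)\,dy\;e^E\,dE.$$

*Proof.* Let $A\subset\mathcal S$ be relatively compact with $\Lambda(\partial A)=0$. We show that the expected number of ordered $j$-tuples of distinct wells with labels in $A$ tends to $\Lambda(A)^j$, for each $j$. Then $\Pi_\varepsilon(A)$ converges to a Poisson variable, in law and in mean. Since $\Lambda$ has no atoms, the lemma follows from Kallenberg's criterion [12, Chapter 16].

Let $\rho:=\sup_{|z|\ge c/2}r(z)$. We have $0\le\rho<1$, because $r$ tends to zero at infinity and $r(z)=1$ with $z\ne0$ would make $r$ periodic. Fix $\theta\in(0,1)$ with

$$nj\theta<q\,\frac{1-\rho}{1+\rho}.\tag{10}$$

Write $z_a=x_a/\varepsilon$, and call a tuple $(x_1,\dots,x_j)$ *spread* if $|z_a-z_b|>\varepsilon^{-\theta}$ for all $a\ne b$.

*Spread tuples.* Apply (2) to $Y=(\nabla\xi(z_a))_{a\le j}$, and condition further on $\xi(z_a)=-u+E_a/u$. All estimates below are uniform over spread tuples and bounded $E_a$.

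By (A3), the vector $(\xi(z_a),\nabla\xi(z_a))_{a\le j}$ has covariance $I+o(u^{-2})$. Its density at the conditioning values is therefore

$$(1+o(1))\prod_a(2\pi)^{-(n+1)/2}e^{-u^2/2}e^{E_a}.$$

By Gaussian regression, the conditional mean of $\xi(z_a+\cdot)$ is $-ur+o(1)$ in $C^2(B_1)$. Indeed, each other point contributes $O(u)\,o(u^{-2})$. The conditional fluctuation is $\xi$ minus a linear combination of the conditioned variables, with coefficients bounded in $C^2$. So its $C^2(z_a+B_1)$ norm has bounded moments of all orders.

It follows that all $x_a$ are wells with conditional probability tending to one. It also follows that the conditional expectation of $\prod_a|\det\nabla^2\xi(z_a)|$ on that event is $(1+o(1))u^{nj}$.

Now change variables from $(z_a,\xi(z_a))$ to $(x_a,E_a)$ and use (5). The expected number of spread tuples is $1+o(1)$ times the $\Lambda_\varepsilon^{\otimes j}$-measure of the spread part of $A^j$. Here $\Lambda_\varepsilon$ is the image of

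$$(2\pi)^{-m/2}\,\mathcal H^q(X_0)^{-1}\,t^{-m}\,dx\;e^E\,dE$$

under $(x,E)\mapsto(x,h(x)/t,E)$. By (1), $\Lambda_\varepsilon\to\Lambda$ vaguely. A tuple that is not spread has $|x_a-x_b|\le\varepsilon^{1-\theta}$ for some $a\neq b$, and $\nu$ has no atoms. So the expected number of spread tuples tends to $\Lambda(A)^j$.

*Other tuples.* Round each $z_a$ to a nearest point of $u^{-1}\mathbb Z^n$. For small $\varepsilon$, distinct wells give points at least $c/2$ apart, and $\xi\le-u+2\sqrt u$ at each rounded point. The wells with labels in $A$ lie in a compact subset of $U$ and satisfy $\|h\|=O(t)$. By (1), only $O(t^{-q})=\varepsilon^{-q-o(1)}$ lattice points can occur.

In a rounded tuple, select a maximal subfamily with mutual distances greater than $2\varepsilon^{-\theta}$. If the tuple was not spread, the subfamily has size $l<j$, and each remaining point is within $2\varepsilon^{-\theta}$ of a selected one. For given $l$, there are at most $\varepsilon^{-ql-nj\theta-o(1)}$ such lattice tuples.

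Take an unselected point $z_*$, and number the selected points $z_1,\dots,z_l$ so that $z_1$ is nearest to it. Then $z_2,\dots,z_l$ are more than $\varepsilon^{-\theta}$ from $z_*$. The Gaussian variable

$$\frac{\xi(z_1)+\xi(z_*)}{1+\rho}+\sum_{a=2}^l\xi(z_a)$$

has coefficients summing to $\omega:=l+\frac{1-\rho}{1+\rho}$, and its variance is at most $\omega+o(1)$. Hence $\xi\le-u+2\sqrt u$ holds at all the points with probability at most

$$e^{-(1+o(1))\omega u^2/2}=\varepsilon^{q\omega-o(1)}.$$

By (10), the expected number of these tuples tends to zero. $\square$

*Proof of Theorem 3.* We first analyse the limiting process, and then transfer the conclusions to (P).

*Step 1: the limiting process.* In the coordinates

$$g:=G(p)^{-1/2}y,\qquad v:=E+|g|^2/2,$$

the measure $\Lambda$ becomes $\nu(dp)\,\gamma(dg)\,e^v\,dv$. So the points of $\Pi$ can be numbered with $v_1<v_2<\cdots$. The variable $e^{v_1}$ is standard exponential. The pairs $(p_i,g_i)$ are independent, have law $\nu\otimes\gamma$, and are independent of the sequence $\{v_i\}$.

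For $d>0$, minimax duality gives

$$\begin{aligned}H_i(d)&:=\min_{w}\Big[E_i+\tfrac12|w|^2+d\,\|y_i+h'(p_i)w\|\Big]\\&=\max_{\|\mu\|_*\le d}\Big[E_i+\langle\mu,y_i\rangle-\tfrac12\langle\mu,G(p_i)\mu\rangle\Big]=v_i-\tfrac12\operatorname{dist}(g_i,dK_{p_i})^2.\end{aligned}\tag{11}$$

The minimizer is $w=-h'(p_i)^T\mu$, where $G(p_i)^{1/2}\mu$ is the projection of $g_i$ onto $dK_{p_i}$. In particular, $|w|\le|g_i|$. Each $H_i$ is continuous, and it increases strictly until it reaches $v_i$. The number of $i$ with $H_i(d)\le T$ has mean $e^TZ(d)$, so it is finite.

Define

$$\tau:=\|G(p_1)^{-1/2}g_1\|_*,\qquad\sigma:=\inf\{d>0:H_i(d)\ge v_1\text{ for all }i\ge2\}.$$

These variables are independent, since $\sigma$ does not involve $(p_1,g_1)$. Also, $\tau\le d$ means $g_1\in dK_{p_1}$, so $\tau$ has distribution function $F$. Given $v_1$, the number of $i\ge2$ with $H_i(d)<v_1$ is Poisson with mean $e^{v_1}(Z(d)-1)$. Thus

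$$\mathbb P(\sigma\le d)=\int_0^\infty e^{-s(Z(d)-1)}e^{-s}\,ds=\frac1{Z(d)}.$$

Almost surely, $\sigma$ and $\tau$ are positive, finite and distinct. For $d>\sigma$ we have $H_i(d)>v_1$ for all $i\ge2$.

*Step 2: coupling.* Exhaust $\mathcal S$ by compact sets $Q_1\subset Q_2\subset\cdots$, each in the interior of the next. Let $R_j$ be the least integer $R$ for which (8) holds with $\delta=1/j$, $T=j$ and $Q=Q_R$, and let $R_j=\infty$ if there is none. By Lemma 1, every limit law of $R_j$ is concentrated on the integers.

We use Lemma 2, Prokhorov's theorem and the Skorokhod coupling [12]. Every sequence $\varepsilon\downarrow0$ has a subsequence along which copies of $\xi$, one for each $\varepsilon$, can be placed on one probability space so that, almost surely, $\Pi_\varepsilon\to\Pi$ and each $R_j$ is eventually bounded. It suffices to establish almost sure versions of the assertions along this subsequence. Fix an outcome.

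Choose $j$ with $\delta:=1/j<\min\{\sigma,\tau\}$ and $T:=j>v_1$. For some $Q$ and $R$, property (8) holds for all small $\varepsilon$. Enlarge $Q$ so that it contains every point of $\Pi$ with $H_i(\delta)\le T$ and has no point of $\Pi$ on its boundary. Let $I$ be the finite set of indices of the points in $Q$, and note that $1\in I$. Enlarge $R$ so that $R>|g_i|$ for $i\in I$.

For small $\varepsilon$, the wells with labels in $Q$ can be written as $x_i$, $i\in I$, with labels tending to $(p_i,y_i,E_i)$. The balls $V_i:=x_i+B_{Rt}$ are disjoint and lie in $U$. By (7), in $C^2(B_R)$,

$$a_i(w):=D(x_i+tw)\to E_i+\tfrac12|w|^2,\qquad b_i(w):=h(x_i+tw)/t\to y_i+h'(p_i)w.$$

Consequently,

$$\min_{V_i}\ell(\cdot,d)\to H_i(d)\ \text{ for each }d>0,\qquad\ell(x,d)>T\ \text{ for }d\ge\delta,\ x\in X\setminus\textstyle\bigcup_{i\in I}V_i.\tag{12}$$

*Step 3: the first well.* The system $\nabla a_1(w)+b_1'(w)^T\lambda=0$, $b_1(w)=0$ converges locally in $C^1$ to a nonsingular affine system. The solution of the latter has $\lambda=G(p_1)^{-1/2}g_1$ and $|w|=|g_1|<R$. For small $\varepsilon$, the former therefore has a solution $(w_\varepsilon,\lambda_\varepsilon)$ converging to it.

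Put $\overline x:=x_1+tw_\varepsilon$ and $\tau_\varepsilon:=\|\lambda_\varepsilon\|_*$. Then $\overline x$ is feasible and $\nabla f_0(\overline x)+h'(\overline x)^T\lambda_\varepsilon=0$. Moreover, $D(\overline x)\to v_1$ and $\tau_\varepsilon\to\tau$. For small $\varepsilon$ we have the following four facts.

(i) If $d\ge\tau_\varepsilon$, then $\overline x$ is the only minimizer of $\ell(\cdot,d)$ on $V_1$. Indeed, $a_1+d\|b_1\|\ge a_1+\langle\lambda_\varepsilon,b_1\rangle$, with equality at $w_\varepsilon$. The right-hand side is strictly convex on $B_R$ and stationary at $w_\varepsilon$.

(ii) If $d<\tau_\varepsilon$, then $\overline x$ is not a local minimizer of $\ell(\cdot,d)$. Indeed, choose $w$ with $\|h'(\overline x)w\|=1$ and $\langle\lambda_\varepsilon,h'(\overline x)w\rangle=\tau_\varepsilon$. The derivative of $f_0+df^+$ in the direction $w$ is $d-\tau_\varepsilon<0$.

(iii) For each fixed $d>\sigma$, we have $\ell(x,d')>D(\overline x)$ for all $x\in X\setminus V_1$ and $d'\ge d$. This follows from (12) and the last sentence of Step 1.

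(iv) For each fixed $d\in(\delta,\sigma)$, we have $\min_X\ell(\cdot,d)<D(\overline x)$. Indeed, $H_i(d)<v_1$ for some $i\ge2$, and this $i$ belongs to $I$.

*Step 4: conclusion.* By (i) and (iii), $X(d)=\{\overline x\}$ for large $d$. Hence $S(P)=\{\overline x\}$ and $\lambda=\lambda_\varepsilon$.

Suppose that $\tau>\sigma$. Then (i) and (iii) give $X(\tau_\varepsilon)=\{\overline x\}$, and (ii) gives $\overline d_{\min}=\tau_\varepsilon$. So the threshold is an EPP.

Suppose that $\tau<\sigma$. Then (i), (iii) and (iv) give $\overline d_{\min}\to\sigma$, so $\overline d_{\min}>\tau_\varepsilon$ for small $\varepsilon$. For $\tau_\varepsilon\le d<\overline d_{\min}$ we have $H(d)<\overline M$, and (i) shows that $X(d)$ misses $V_1$. Letting $d\uparrow\overline d_{\min}$ yields a point of $X(\overline d_{\min})$ outside the interior of $V_1$. This point differs from $\overline x$, so the threshold is not an EPP.

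These two cases prove all the limit statements. Finally, $0<\Theta<1$ because $1<Z<\infty$. $\square$

**Remark 1** When $\tau<\sigma$, the minimizers for $d$ just below the threshold lie in balls $V_i$ with $i\ne1$. The points $p_i$ are almost surely distinct. So the distance of these minimizers from the solution does not tend to zero with $\varepsilon$, although their infeasibility is $O(t)$.

## 4 Bounds on the Probability

We first treat constraints whose Gram matrix is constant on the feasible set. These include all linear constraints of full rank, as well as the usual equations of spheres and Stiefel manifolds.

**Theorem 4** *Assume (A1)–(A3), and suppose that $G$ is constant on $X_0$. Then the following hold for every $m$ and every norm.*

*(a) For all $d>0$,*

$$F(d)^2<\lim_{\varepsilon\downarrow0}\mathbb P(\overline d_{\min}\le d)<F(d).$$

*(b) $\Theta>1/2$.*

*(c) For all $\kappa\ge1$,*

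$$\lim_{\varepsilon\downarrow0}\mathbb P\big(\kappa\|\lambda\|_*\text{ is an EPP}\big)\ge\frac2\pi\arctan\kappa.$$

*Proof.* Here $K_p=K$ does not depend on $p$. Let $\phi(y)=|y|^2/2$ for $y\in dK$, and $\phi(y)=+\infty$ otherwise. Then

$$\phi^*(g)=\tfrac12|g|^2-\tfrac12\operatorname{dist}(g,dK)^2,$$

so that

$$\int e^{-\phi}=(2\pi)^{m/2}F(d),\qquad\int e^{-\phi^*}=(2\pi)^{m/2}Z(d).$$

The function $e^{-\phi}$ has compact support, so Theorem 2(a) gives

$$F(d)\,Z(d)<1.\tag{13}$$

By Theorem 3, the limit in (a) is $F(d)/Z(d)$, and (a) follows. From (4) and (13),

$$\Theta>\int_0^\infty F(s)\,F(\mathrm ds)=\frac12.$$

By Theorems 1 and 3, the limit in (c) is $\mathbb P(\sigma<\kappa\tau)$. By (13), this is at least $\mathbb E\,F(\kappa\tau)$. Define $S$ by $F_1(S)=F(\tau)$. Since $F(\tau)$ is uniform on $(0,1)$, the variable $S$ has distribution function $F_1$. For independent standard normal variables $N$ and $N'$, Theorem 2(b) gives

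$$\mathbb E\,F(\kappa\tau)\ge\mathbb E\,F_1(\kappa S)=\mathbb P(|N'|\le\kappa|N|)=\frac2\pi\arctan\kappa.\qquad\square$$

**Remark 2** Inequality (13) is a known consequence of Theorem 2(a): it is a case of the symmetric property $(\tau)$ of the Gaussian measure [15]. Theorem 3 gives it a meaning in optimization. The parameter needed to eliminate *all* competing minima is stochastically smaller than the parameter needed to hold the optimal one in place.

Multiplying $h$ by a smooth positive function changes the penalty term but not the feasible set. We now determine the best such scaling. Write $F_m$, $Z_m$ and $\Theta_m$ for $F$, $Z$ and $\Theta$ when the norm is Euclidean and $G=I$.

**Theorem 5** *Assume (A1)–(A3). Suppose that the norm is Euclidean and that $G(p)=s(p)^2I$ on $X_0$ for a positive function $s$. (For $m=1$ this always holds, with $s=|\nabla h|$.) Then $\Theta\le\Theta_m$, with equality if and only if $s$ is constant $\nu$-almost everywhere.*

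*Proof.* We first show that $x\mapsto\log Z_m(e^x)$ is strictly convex. Take $\phi$ as in the preceding proof, with $K=B_1$. Then $\phi^*(g)=|g|^2/2$ for $|g|\le d$, and $\phi^*(g)=d|g|-d^2/2$ otherwise. Hence $\{\phi^*\le b^2/2\}$ is a ball of radius $b\cosh(\log_+(b/d))$, where $\log_+:=\max\{\log,0\}$. Integrating over these sublevel sets gives

$$Z_m(d)=c_m\int_0^\infty\cosh^m\big(\log_+(b/d)\big)\,b^{m+1}e^{-b^2/2}\,db,$$

with a constant $c_m>0$. The integrand is log-convex in $x=\log d$, and strictly so where $d<b$. Hölder's inequality proves the claim.

Consequently, for each $a>0$ there is an exponent $\beta=\beta(a)$ such that

$$Z_m(ab)\ge Z_m(a)\,b^{\beta}\quad\text{for all }b>0,\tag{14}$$

with equality only at $b=1$.

By (3), $F(d)=\int F_m(s(p)d)\,\nu(dp)$ and $Z(d)=\int Z_m(s(p)d)\,\nu(dp)$. Substituting in (4), we obtain

$$\Theta=\int_0^\infty F_m(\mathrm da)\int\frac{\nu(dp)}{\int Z_m\big(a\,s(p')/s(p)\big)\,\nu(dp')}.$$

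By (14), the integral over $p$ is at most

$$\frac1{Z_m(a)}\cdot\frac{\int s(p)^\beta\,\nu(dp)}{\int s(p')^\beta\,\nu(dp')}=\frac1{Z_m(a)}.$$

Equality holds exactly when $s(p)=s(p')$ for almost all pairs $(p,p')$. Integration in $a$ completes the proof. $\square$

## 5 Examples

In these examples the objective is always as in (A3).

**Example 1** (One or two constraints.) Direct integration in (3) gives

$$Z_1(d)=F_1(d)+\sqrt{\frac2\pi}\;\frac{e^{-d^2/2}}{d},\qquad Z_2(d)=1+\frac{e^{-d^2/2}}{d^2}.$$

Hence

$$\Theta_1=\int_0^\infty\frac{s\,ds}{1+s\,e^{s^2/2}\int_0^se^{-b^2/2}\,db}\approx0.6265,\qquad\Theta_2=\int_0^\infty\frac{2s\,ds}{1+2se^s}\approx0.656,$$

where the decimal values are obtained by quadrature.

The first test problem in [8] has the constraints $x_1+x_2+x_3=1$ and $0\le x_i\le1$, combined by taking the largest violation. They satisfy (A1)–(A2) with $U=(0,1)^3$, for any compact $X\supset[0,1]^3$. With these constraints and a Gaussian objective, the equivalent conditions of Theorem 1 hold with limiting probability $\Theta_1$.

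**Example 2** (Bad scaling.) Let $X=[-1,1]^2$ and $f^+=|h|$. For $h(x)=x_2$ we have $\Theta=\Theta_1$. The constraint $h(x)=(x_1^2+\alpha)\,x_2$, with $\alpha>0$, defines the same feasible set.

For fixed $d$, the formula for $Z_1$ shows that $Z(d)\to\infty$ as $\alpha\downarrow0$, because $\int_{-1}^1x_1^{-2}\,dx_1=\infty$. On the other hand, $F(d)\ge\frac12\int_{-1}^1F_1(x_1^2d)\,dx_1$ for all $\alpha$. By (4),

$$\Theta\le\frac1{Z(d)}+1-F(d).$$

Letting $\alpha\downarrow0$ and then $d\to\infty$ shows that $\Theta\to0$. So the hypothesis on $G$ in Theorem 4 cannot be dropped.

**Example 3** (Many constraints.) Let $G=I$. We consider $\Theta$ as $m\to\infty$, the limit in $\varepsilon$ having been taken first.

For the $\ell_1$ penalty, $K$ is a cube, so $F=F_1^m$ and $Z=Z_1^m$. Since $Z_1'(d)=-F_1'(d)/d^2$, we have

$$\log Z_1(d)\le Z_1(d)-1\le\frac{1-F_1(d)}{d^2}\le-\frac{\log F_1(d)}{d^2}.$$

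Thus $1/Z(d)\ge F(d)^{1/d^2}$. For every $d_0>0$, (4) gives

$$\Theta\ge\frac1{1+d_0^{-2}}-F_1(d_0)^m.$$

Hence $\Theta\to1$ as $m\to\infty$.

The Euclidean penalty, and the maximum-norm penalty used in [8], behave differently. By (4), for every $d$,

$$1-\Theta\ge F(d)\big(1-1/Z(d)\big).$$

For the Euclidean norm take $d=\sqrt m$, and note that $\operatorname{dist}(g,dK)=(|g|-d)_+$. For the maximum norm take $d=m\sqrt{2/\pi}$, and note that $\operatorname{dist}(g,dK)\ge(\|g\|_1-d)_+/\sqrt m$. In both cases, the central limit theorem gives $F(d)\to1/2$ and $\liminf_mZ(d)>1$. So $\Theta$ stays bounded away from $1$.

## 6 Conclusion

For rapidly oscillating Gaussian objectives and regular equality constraints, both sides of the dichotomy found in [8] occur with positive limiting probability. This probability depends only on the penalty norm and on the distribution of the Gram matrix over the feasible set. When the Gram matrix is constant, it exceeds one half. With one constraint, it is largest when the constraint gradient has constant length, and uneven scaling can bring it arbitrarily close to zero.

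We have not shown that the constant $1/2$ in Theorem 4(b) is best possible. It would be interesting to know whether it can be replaced by $\Theta_1$. This would follow if, among symmetric convex sets $K$ of given Gaussian measure, a strip maximizes $\int e^{\operatorname{dist}(g,K)^2/2}\,\gamma(dg)$.
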